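# A Short Proof of the Average Case Optimality of Spline Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a continuous linear problem between separable Hilbert spaces, finitely many continuous linear measurements, and a probability measure with finite second moment and one-to-one correlation operator. Wasilkowski and Woźniakowski proved that if the measure is invariant under a certain reflection, then the affine spline algorithm is the unique algorithm of least mean square error. They also computed that error. We derive their theorem, under the same hypotheses, from Parseval's identity and the parallelogram law. The error of every algorithm is written as a sum of squares, from which optimality, uniqueness and the minimal error are read off. Their theorems on linear and affine algorithms come from the same computation, and their theorem on optimal information follows by counting dimensions.

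## 1. Introduction

In [9], Wasilkowski and Woźniakowski found optimal algorithms and optimal information for linear problems on a Hilbert space carrying a probability measure $\mu$. Micchelli [6] used Householder reflections to unify results of this kind with their worst case counterparts. Adaptive information was treated in [10]. Accounts of the subject are given in [7] and [8].

Our purpose is to simplify the proofs of the following results of [9]. As there, $\mu$ has a finite second moment and a one-to-one correlation operator, and information is nonadaptive, linear and continuous.

1. The spline algorithm is the unique best linear algorithm, and the affine spline algorithm is the unique best affine algorithm. Their errors are given by explicit series.

2. **(Main theorem.)** Suppose $\mu$ is invariant under the map $D$ which reflects each element in its own affine spline. Then the affine spline algorithm is the best of all algorithms, and it is unique up to a null set. Its series gives the radius of information.

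3. Leading eigenvectors of an explicit operator give optimal information for linear and for affine algorithms. They do so for all algorithms if the invariance holds for every competing information operator.

The proof in [9] expands the squared error, integrates the cross terms and completes squares. It evaluates the remaining integral in an eigenbasis of the correlation operator and then changes basis. Nonlinear algorithms are handled by two inequalities, and uniqueness by a separate study of the case of equality. The usual modern route solves the normal equations for the best affine map and then identifies that map with a conditional expectation. See [2, Section 2.3] for the Gaussian case and [5] for the general theory of best affine maps. This route assumes that algorithms are measurable, which [9] does not, and the minimal error still has to be computed.

We instead expand the error itself in a basis adapted to the information. Each coefficient of an affine algorithm then occurs in exactly one square, and the other squares add up to the minimal error. One more identity covers all algorithms. The proof of the main theorem uses no eigenbasis, normal equations, conditioning or separate uniqueness argument. For optimal information, a termwise comparison replaces Ky Fan's maximum principle [3], which is Lemma 5.1 of [9].

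Neither the theorems nor the individual tools are new. The splines, the adapted basis and the idea of pairing $f$ with $Df$ are taken from [9]; for the last, see also [6]. Lemma 3.1 is the standard expression of a second moment as a Hilbert–Schmidt norm. The dimension count is the one behind the Courant–Fischer theorem, see [1, Chapter III]. What we offer is the shorter arrangement. Our detailed comparison is with [9] and [2]; we have not compared it line by line with [6], [7], [8] or [10].

Section 2 fixes the setting, and Section 3 proves the one lemma we need. Section 4 treats linear, affine and arbitrary algorithms in turn, and checks the invariance for Gaussian and weighted Lebesgue measures. Section 5 determines optimal information. No result of [9] is used.

## 2. Statement of the Problem

Let $S:F_1\to F_2$ be a continuous linear operator between real separable Hilbert spaces, and let $\mu$ be a Borel probability measure on $F_1$. All integrals are over $F_1$. An *information operator* of *cardinality* $n$ is a map

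$$Nf=[(f,g_1),\dots,(f,g_n)]\tag{2.1}$$

with linearly independent $g_1,\dots,g_n\in F_1$.

An *algorithm* using $N$ is a map $\varphi:\mathbb R^n\to F_2$ for which $f\mapsto\|Sf-\varphi(Nf)\|^2$ is measurable. The map $\varphi$ itself need not be measurable. Its *average error*, which may be infinite, is

$$e(\varphi,N)=\Big(\int\|Sf-\varphi(Nf)\|^2\,\mu(df)\Big)^{1/2}.\tag{2.2}$$

The *average radius* of $N$ is $r(N)=\inf_\varphi e(\varphi,N)$. An algorithm attaining this infimum is *optimal*.

## 3. The Measure $\mu$

We keep the standing assumptions of [9]. The first is $\int\|f\|^2\mu(df)<\infty$. It allows us to define the *mean element* $m$ and, for $a\in\{0,m\}$, a bounded self-adjoint operator $C_a\ge0$ by

$$(m,x)=\int(f,x)\,\mu(df),\qquad (C_ax,y)=\int(f-a,x)(f-a,y)\,\mu(df).$$

In the terminology of [9], $C_0$ is the *covariance operator* and $C_m$ is the *correlation operator*. The second assumption is that $C_m$ is one-to-one. Then so is $C_0$, because $(C_0x,x)=(C_mx,x)+(m,x)^2$.

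Put $R_a=C_a^{1/2}$. This operator is self-adjoint and one-to-one, and

$$\|R_ax\|^2=\int(f-a,x)^2\,\mu(df).\tag{3.1}$$

The operators $R_0$ and $R_m$ are written $T_\mu^{-1}$ and $T_c^{-1}$ in [9].

**Lemma 3.1.** *Let $A:F_1\to F_2$ be continuous and linear, let $b\in F_2$, and suppose that $a=m$ or $b=0$. Then for every orthonormal basis $\{\eta_i\}$ of $F_1$,*

$$\int\|b+A(f-a)\|^2\,\mu(df)=\|b\|^2+\sum_i\|AR_a\eta_i\|^2<\infty .$$

**Proof.** The integral is finite by the first assumption. The cross term $2(m-a,A^*b)$ is zero. For an orthonormal basis $\{v_j\}$ of $F_2$, Parseval's identity and (3.1) give

$$\int\|A(f-a)\|^2\mu(df)=\sum_j\|R_aA^*v_j\|^2=\sum_{i,j}(v_j,AR_a\eta_i)^2=\sum_i\|AR_a\eta_i\|^2 .$$

All terms are nonnegative, which justifies the interchanges. ∎

## 4. Algorithms of Least Average Error

Fix $N$ and $a\in\{0,m\}$. Replacing $g_1,\dots,g_n$ by another basis of their span multiplies $Nf$ by an invertible matrix. This does not change the set of maps $\varphi\circ N$ with $\varphi$ linear, affine or arbitrary. Since $R_a$ is one-to-one, we may therefore assume, by Gram–Schmidt, that

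$$\eta_i=R_ag_i,\qquad i=1,\dots,n,$$

are orthonormal. Extend them *in any way* to an orthonormal basis $\{\eta_i\}$ of $F_1$, and set $u_i=R_a\eta_i$. Then

$$(u_i,g_j)=(\eta_i,\eta_j)=\delta_{ij}\qquad\text{for all } i\text{ and all } j\le n.\tag{4.1}$$

Define

$$\sigma_a(Nf)=a+\sum_{i\le n}(f-a,g_i)\,u_i .\tag{4.2}$$

By (4.1) we have $N\sigma_a(Nf)=Nf$. The *spline algorithm* is $\varphi^s=S\sigma_0$, and the *affine spline algorithm* is $\varphi^{as}=S\sigma_m$. These are the algorithms (4.7) and (4.13) of [9].

Every affine algorithm can be written in exactly one way as

$$\varphi(Nf)=w_0+\sum_{i\le n}(f-a,g_i)\,w_i,\qquad w_0,\dots,w_n\in F_2 .$$

Its error at $f$ is $(Sa-w_0)+A(f-a)$, where $Ax=Sx-\sum_{i\le n}(x,g_i)w_i$. By (4.1), $Au_i=Su_i-w_i$ for $i\le n$ and $Au_i=Su_i$ for $i>n$. Hence, if $a=m$, or if $a=0$ and $w_0=0$, Lemma 3.1 gives

$$e(\varphi,N)^2=\|Sa-w_0\|^2+\sum_{i\le n}\|Su_i-w_i\|^2+\sum_{i>n}\|Su_i\|^2<\infty.\tag{4.3}$$

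### (i) Linear Algorithms

Take $a=0$.

**Theorem 4.1** ([9, Theorem 4.1]). *The spline algorithm is the only linear algorithm of least average error among linear algorithms using $N$, and*

$$e(\varphi^s,N)^2=\sum_{i>n}\|SR_0\eta_i\|^2 .$$

**Proof.** The linear algorithms are those with $w_0=0$. For these, (4.3) is least exactly when $w_i=Su_i$ for $i=1,\dots,n$. ∎

### (ii) Affine Algorithms

For the rest of this section take $a=m$.

**Theorem 4.2** ([9, Theorem 4.2]). *The affine spline algorithm is the only affine algorithm of least average error among affine algorithms using $N$, and*

$$e(\varphi^{as},N)^2=\sum_{i>n}\|SR_m\eta_i\|^2 .$$

**Proof.** The sum (4.3) is least exactly when $w_0=Sm$ and $w_i=Su_i$ for $i=1,\dots,n$. ∎

### (iii) Arbitrary Algorithms

Following [9], let

$$Df=2\sigma_m(Nf)-f .$$

Since $N\sigma_m(Nf)=Nf$, we have $NDf=Nf$, and therefore $DDf=f$. Thus $D$ is continuous and is its own inverse. We come to the main theorem.

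**Theorem 4.3** ([9, Theorem 4.3]). *Suppose that*

$$\mu(D(B))=\mu(B)\quad\text{for every Borel set } B\subset F_1 .\tag{4.4}$$

*Then every algorithm $\varphi$ using $N$ satisfies*

$$e(\varphi,N)^2=\sum_{i>n}\|SR_m\eta_i\|^2+\int\|\varphi^{as}(Nf)-\varphi(Nf)\|^2\,\mu(df).\tag{4.5}$$

*In particular, $r(N)^2=\sum_{i>n}\|SR_m\eta_i\|^2$, and $\varphi$ is optimal if and only if $\varphi(Nf)=\varphi^{as}(Nf)$ for $\mu$-almost every $f$.*

**Proof.** Put

$$p(f)=Sf-\varphi^{as}(Nf),\qquad d(f)=\varphi^{as}(Nf)-\varphi(Nf).$$

The error of $\varphi$ at $f$ is $d(f)+p(f)$. Since $NDf=Nf$ and $SDf=2\varphi^{as}(Nf)-Sf$, its error at $Df$ is $d(f)-p(f)$. For $q(f)=\|Sf-\varphi(Nf)\|^2$, the parallelogram law gives

$$\tfrac12\big(q(f)+q(Df)\big)=\|p(f)\|^2+\|d(f)\|^2 .$$

This shows that $\|d\|^2$ is measurable. Now integrate. The left side gives $e(\varphi,N)^2$ by (4.4), and $\|p\|^2$ gives the finite series of Theorem 4.2. This is (4.5). ∎

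The proof of the main theorem is complete. The two families of measures for which [9] verifies (4.4) can also be handled together.

**Example 4.1.** Suppose that $\int\exp(\sqrt{-1}\,(f-m,x))\,\mu(df)$ depends on $x$ only through $\|R_mx\|$. Then (4.4) holds for every $N$. Indeed, $(Df-m,x)=(f-m,x')$ with $x'=2\sum_{i\le n}(x,u_i)g_i-x$, and

$$R_mx'=2\sum_{i\le n}(R_mx,\eta_i)\eta_i-R_mx$$

is an orthogonal reflection of $R_mx$. So $\mu$ and its image under $D$ have the same characteristic functional. On a separable Hilbert space this functional determines the measure, see [4, Chapter I].

For a Gaussian measure the integral equals $\exp(-\|R_mx\|^2/2)$, so the condition holds.

Next let $F_1$ be finite dimensional and let $\mu$ have density $w(\|Tf\|)$, with $T$ linear and one-to-one. Put $M=(T^*T)^{1/2}$. Then $Mf$ has a rotation invariant distribution, and $(f,x)=(Mf,M^{-1}x)$. Hence $m=0$, and the integral depends only on $\|M^{-1}x\|$. By (3.1), this norm is a constant multiple of $\|R_mx\|$, so the condition holds again. ∎

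## 5. Optimal Information

Let $a\in\{0,m\}$ and $K=R_aS^*SR_a$, so that $(Kx,x)=\|SR_ax\|^2$. Lemma 3.1 with $A=S$ and $b=0$ shows that the nonnegative operator $K$ has finite trace, so it is compact.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, counted with multiplicity, and let $\rho\le\infty$ be their number. Let $z_1,z_2,\dots$ be corresponding orthonormal eigenvectors, and set $\lambda_i=0$ for $i>\rho$. With $k=\min(n,\rho)$, define

$$N_{a,n}f=[(f,g_1^*),\dots,(f,g_k^*)],\qquad g_i^*=\lambda_i^{-1}S^*SR_az_i .\tag{5.1}$$

Note that $R_ag_i^*=z_i$.

**Theorem 5.1** ([9, Theorem 5.1]). *Among information operators of cardinality at most $n$, the operator $N_{0,n}$ minimizes the error of the best linear algorithm, and $N_{m,n}$ minimizes the error of the best affine algorithm. The minimum is*

$$\Big(\sum_{i>n}\lambda_i\Big)^{1/2},\tag{5.2}$$

*with the eigenvalues taken for $a=0$ and $a=m$, respectively. If (4.4) holds for every information operator of cardinality at most $n$, then $N_{m,n}$ also minimizes the average radius among them, and $r(N_{m,n})$ equals (5.2) with $a=m$.*

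**Proof.** Let $N$ have cardinality $l\le n$. By Theorems 4.1 and 4.2, the least squared error of a linear ($a=0$) or affine ($a=m$) algorithm using $N$ is

$$E(N)=\sum_{i>l}(K\eta_i,\eta_i),$$

however $\eta_1,\dots,\eta_l$ are extended to an orthonormal basis.

We choose the extension as follows. For each integer $i$ with $l<i\le\rho$ in turn, take a unit vector

$$\eta_i\in\operatorname{lin}(z_1,\dots,z_i),\qquad \eta_i\perp\eta_1,\dots,\eta_{i-1}.$$

It exists because we impose $i-1$ linear conditions on a space of dimension $i$. The least eigenvalue of $K$ on that space is $\lambda_i$, so $(K\eta_i,\eta_i)\ge\lambda_i$. Any further vectors needed to complete the basis contribute nonnegative terms. Hence

$$E(N)\ge\sum_{i>l}\lambda_i\ge\sum_{i>n}\lambda_i .\tag{5.3}$$

For $N_{a,n}$ we have $\eta_i=z_i$ for $i\le k$. Extending by the remaining $z_i$ and an orthonormal basis of $\ker K$ gives $E(N_{a,n})=\sum_{i>k}\lambda_i=\sum_{i>n}\lambda_i$.

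Finally, if (4.4) holds for every $N$ under consideration, then Theorem 4.3 gives $r(N)^2=E(N)$ with $a=m$ for each of them. ∎

**Remark 5.1.** The same choice of basis gives the uniqueness statement of [9, Remark 5.1]. Suppose that $\lambda_n>\lambda_{n+1}$ and that equality holds throughout (5.3). Then $l=n$, each chosen $\eta_i$ is an eigenvector for $\lambda_i$, and each further basis vector lies in $\ker K$. All these eigenvalues are smaller than $\lambda_n$, so all these vectors are orthogonal to $z_1,\dots,z_n$. Therefore $\operatorname{lin}(\eta_1,\dots,\eta_n)=\operatorname{lin}(z_1,\dots,z_n)$. Since $R_a$ is one-to-one, $\ker N=\ker N_{a,n}$. ∎

## Bibliography

[1] Bhatia, R., *Matrix Analysis*, Springer, New York, 1997.

[2] Cohen, A., Dahmen, W., DeVore, R., Fadili, J., Mula, O. and Nichols, J., Optimal reduced model algorithms for data-based state estimation, arXiv:1903.07938.

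[3] Fan, K., On a theorem of Weyl concerning eigenvalues of linear transformations I, *Proc. Nat. Acad. Sci. U.S.A.* 35 (1949), 652–655.

[4] Kuo, H.-H., *Gaussian Measures in Banach Spaces*, Lecture Notes in Mathematics 463, Springer, Berlin, 1975.

[5] Klebanov, I., Sprungk, B. and Sullivan, T.J., The linear conditional expectation in Hilbert space, arXiv:2008.12070.

[6] Micchelli, C.A., Orthogonal projections are optimal algorithms, *J. Approx. Theory* 40 (1984), 101–110.

[7] Ritter, K., *Average-Case Analysis of Numerical Problems*, Lecture Notes in Mathematics 1733, Springer, Berlin, 2000.

[8] Traub, J.F., Wasilkowski, G.W. and Woźniakowski, H., *Information-Based Complexity*, Academic Press, New York, 1988.

[9] Wasilkowski, G.W. and Woźniakowski, H., Average case optimal algorithms in Hilbert spaces, Report CUCS-32-82, Columbia University, 1982.

[10] Wasilkowski, G.W. and Woźniakowski, H., Can adaption help on the average?, *Numer. Math.* 44 (1984), 169–190.
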